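# PRIOR SYMMETRY AND OPTIMAL CATEGORIZATION WITHOUT A REPRESENTATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker predicts the entries of an infinite binary array one at a time. Pęski (2011) shows that categorization predicts asymptotically like a Bayesian who knows the true distribution, in expectation and on average over time. The assumptions are that the distribution is invariant under permutations of rows and of columns, and that the number of observations per observed row or column tends to infinity. This paper gives an elementary proof of about one page. It uses no representation theorem for exchangeable arrays and no martingale convergence, and it yields a bound for every finite horizon.

## 1. Introduction

A decision maker (DM) faces a table whose rows are objects and whose columns are properties. In each period she predicts one entry and then sees it. One way to predict is to sort the rows and the columns into a few categories and to treat alike all entries with the same pair of categories. Theorem 1 of Pęski (2011) says that, in symmetric environments and with sufficient data, a DM who does this loses nothing in the long run. Her expected average distance from the Bayesian prediction can be made arbitrarily small with a fixed number of categories. It vanishes if she adapts that number to the data.

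The original proof obtains the categories from the Aldous–Hoover representation theorem. I read them directly from the table. Set aside $m$ reference rows and $m$ reference columns. Let the category of a row be the list of its entries in the reference columns, and categorize the columns in the same way. Table 1 shows the result for an entry $x=(x^1,x^2)$.

| | $m$ reference columns | column $x^2$ |
|---|---|---|
| **$m$ reference rows** | common block $Z$ | category of $x^2$ |
| **row $x^1$** | category of $x^1$ | entry to be predicted |

TABLE 1. The two categories and the common block fill a square, except for one entry.

Let $h_m$ be the entropy of the missing entry given the rest of this square. The numbers $h_m$ decrease to a limit $h$. Evaluate predictions by their expected logarithmic loss per period. The proof consists of two observations.

> **Observation 1.** The Bayesian's loss is at least $h$, because everything she has seen fits into some square around the entry she is predicting.

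> **Observation 2.** With $2^m$ categories and sufficient data, the categorizer's long-run loss is at most $h_m$, because prediction from the rest of the square in Table 1 is category-based prediction.

The two losses are therefore close, and Pinsker's inequality implies that the predictions are close.

Sections 3 and 4 describe the model and state the theorem. Section 5 records two extensions. The entire proof of the theorem is in Appendix A.

## 2. Related literature

The closest work is Pęski (2011), which contains the only earlier proof that I know of. (References to its numbering follow the manuscript version.) That proof has five steps:

1. It represents the distribution by continuous latent variables, citing Aldous (1981) and Hoover (1982) (Theorem 2 there).
2. It approximates the representing function by step functions, using martingale convergence (Appendix B.2).
3. It controls the logarithmic loss of the approximation by truncating probabilities and bounding an exceptional event (Lemma 2).
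4. It compares the Bayesian with an observer of the latent variables (Lemma 3).
5. It converts relative entropy into distance between predictions, following Lehrer and Smorodinsky (1996) (Lemma 1).

I keep the fifth step. I also keep Pęski's count of category assignments and his passage from a fixed to an adaptive number of categories. All three are proved again below. The latent variables, the step functions, the truncation and the comparison with an informed observer are no longer needed. The only limiting fact about the distribution that remains is that the decreasing sequence $h_m$ converges.

The tools have precedents in other fields. Labeling the vertices of a graph by their adjacencies to a few sampled vertices appears in property testing (Goldreich, Goldwasser, and Ron (1998)) and in Ishigami's (2009) proof of the regularity lemma. Proofs of the Aldous–Hoover theorem condition on an infinite reserve of rows and columns. Berta, Gavalakis, and Kontoyiannis (2023) prove a finite de Finetti theorem by an entropy argument that conditions on spare coordinates, an idea they trace to quantum information theory.

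The entropy of one variable given all the others is the erasure entropy of Verdú and Weissman (2006). The entropy per edge of a fully observed exchangeable graph is computed from its representation in Janson (2013, Theorem D.5). Inequality (A.2) below is the standard bound for Laplace's rule of succession (Cesa-Bianchi and Lugosi (2006), Chapter 9).

The contribution here is to notice that the single sequence $h_m$ bounds the Bayesian's loss from below and the categorizer's loss from above, for an arbitrary pattern of observed entries.

## 3. Prior symmetry and conditional entropy

### 3.1. Symmetric distributions

Let $X^1$ and $X^2$ be countably infinite sets of *rows* and *columns*. An *instance* is an element of $X=X^1\times X^2$. A *state of the world* is a function $\theta:X\to\{0,1\}$, drawn from a distribution $\omega$.

**Definition 1.** Distribution $\omega$ is *symmetric* if, for all bijections $\pi^i:X^i\to X^i$, the array $\big(\theta(\pi^1(x^1),\pi^2(x^2))\big)_{x\in X}$ also has distribution $\omega$.

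### 3.2. Entropy of a missing entry

All expectations are taken under $\omega$, and logarithms are natural. For random variables $U,V$ with finitely many values, the conditional entropy is
$$H(U\mid V)=-E\log\omega(U\mid V).$$
I use the elementary fact that $H(U\mid V,W)\le H(U\mid V)$, which is a case of Jensen's inequality.

Let $\omega$ be symmetric and let $m\ge0$. Take a square $S=S^1\times S^2\subset X$ with $|S^1|=|S^2|=m+1$ and an instance $x\in S$. Define
$$h_m=H\big(\theta(x)\mid \theta(x'),\ x'\in S\setminus\{x\}\big).$$
By symmetry, $h_m$ does not depend on $S$ or $x$. Enlarging the square adds conditioning variables, so $\log 2\ge h_0\ge h_1\ge\dots\ge0$. Let
$$h=\lim_{m\to\infty}h_m .$$

**Example 1** (Pęski's Example 6). Toss a fair coin for each row and each column, and let $\theta(x)=1$ when the coins of $x^1$ and $x^2$ agree. Every $2\times2$ square contains an even number of ones, so $h_1=h=0$.

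## 4. Categorization

### 4.1. Model of learning

An *instance process* is a fixed sequence $x_1,x_2,\dots$ of distinct instances. Write $y_s=\theta(x_s)$. In period $s$, the DM knows the database $d_s=\{(x_r,y_r)\}_{r<s}$. A *learning rule* $l$ announces a distribution $l(d_s,x_s)$ on $\{0,1\}$. Each distribution $\mu$ over states defines the Bayesian rule
$$l_\mu(d_s,x_s)(y)=\mu\big(\theta(x_s)=y\mid d_s\big).$$

Let $n_t$ be the number of distinct rows plus the number of distinct columns among $x_1,\dots,x_t$.

**Definition 2.** The instance process satisfies the *sufficient data condition* if $n_t/t\to0$.

### 4.2. Categorization algorithm

A *theory* with $k$ categories is a pair $(c,\rho)$. The *assignment* $c$ consists of two maps $c^i:X^i\to\{1,\dots,k\}$, and $c(x)=(c^1(x^1),c^2(x^2))$. The *prediction function* $\rho$ attaches a distribution $\rho(\kappa)$ on $\{0,1\}$ to each pair $\kappa\in\{1,\dots,k\}^2$.

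Define a distribution $\omega^k$ over states as follows. Draw the category of each row and column uniformly from $\{1,\dots,k\}$, and each number $\rho(\kappa)(1)$ uniformly from $[0,1]$, all independently. Given this theory, draw the outcomes $\theta(x)$ independently from $\rho(c(x))$. The *$k$-categorization algorithm* is $l^k=l_{\omega^k}$.

Next, fix weights $\alpha_k\ge0$ that sum to one, infinitely many of them positive. Let $\omega_C=\sum_k\alpha_k\omega^k$. The *adaptive categorization algorithm* is $l_C=l_{\omega_C}$. Both algorithms are Pęski's, and neither depends on $\omega$.

### 4.3. Optimality of categorization

Let $\|\cdot\|$ be the Euclidean norm. The expected average distance between rule $l$ and the Bayesian prediction is
$$D_t(l)=\frac1t\,E\sum_{s\le t}\big\|l(d_s,x_s)-l_\omega(d_s,x_s)\big\|.$$
Define also
$$r_t(k)=n_t\log k+k^2\log(t+1).$$

**Theorem 1.** *Let $\omega$ be symmetric. For every instance process and all $t\ge1$, $m\ge0$ and $k\ge2^m$,*
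$$D_t(l^k)^2\le h_m-h+\frac{r_t(k)}{t},\tag{4.1}$$
*and, if $\alpha_k>0$,*
$$D_t(l_C)^2\le h_m-h+\frac{r_t(k)+\log(1/\alpha_k)}{t}.\tag{4.2}$$
*In particular, if the sufficient data condition holds, then*
$$\lim_{k\to\infty}\limsup_{t\to\infty}D_t(l^k)=0\qquad\text{and}\qquad\lim_{t\to\infty}D_t(l_C)=0.\tag{4.3}$$

Statement (4.3) is Theorem 1 of Pęski (2011), with two differences in notation. First, that paper sums and counts over $s<t$. This drops one nonnegative term from $D_t$ and changes $n_t$ by at most two. Second, it prints the inner limit as $\lim_t$, while its proof bounds the upper limit. Neither that proof nor this one shows that $D_t(l^k)$ converges for fixed $k$, so I write $\limsup$. The two forms agree whenever the inner limits exist.

The bounds separate two sources of error. The term $h_m-h$ bounds the cost of having too few categories, and it does not depend on the instance process. The term $r_t(k)/t$ bounds the cost of learning the categories, and it does not depend on $\omega$. In Example 1, the first term vanishes for $m=1$, and
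$$D_t(l^2)^2\le \frac{n_t\log2+4\log(t+1)}{t}.$$

## 5. Extensions

The argument also covers the first two extensions in Section 6 of Pęski (2011).

*Finite space of outcomes.* Suppose that there are $q$ outcomes and that each $\rho(\kappa)$ is drawn uniformly from the simplex. Theorem 1 holds for $k\ge q^m$, with $r_t(k)=n_t\log k+(q-1)k^2\log(t+1)$. Indeed, for outcome counts with sum $N\le t$, the integral in (A.2) becomes the reciprocal of the product of a multinomial coefficient and $\binom{N+q-1}{q-1}\le(t+1)^{q-1}$. In Lemma 1, use Pinsker's inequality in its general form: the relative entropy between $p$ and $p'$ is at least $\frac12\|p-p'\|_1^2$. This is at least $\|p-p'\|^2$, because the coordinates of $p-p'$ sum to zero.

*Stochastic instance process.* Suppose that the instances are random, distinct and independent of $\theta$. Conditioning on them and applying Jensen's inequality gives (4.1) and (4.2) with $En_t$ in place of $n_t$. Hence (4.3) holds whenever $En_t/t\to0$.

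## References

Aldous, D. (1981): "Representations for Partially Exchangeable Arrays of Random Variables," *Journal of Multivariate Analysis*, 11, 581–598.

Berta, M., L. Gavalakis, and I. Kontoyiannis (2023): "A Third Information-Theoretic Approach to Finite de Finetti Theorems," arXiv:2304.05360.

Cesa-Bianchi, N., and G. Lugosi (2006): *Prediction, Learning, and Games*. Cambridge University Press.

Goldreich, O., S. Goldwasser, and D. Ron (1998): "Property Testing and Its Connection to Learning and Approximation," *Journal of the ACM*, 45, 653–750.

Hoover, D. (1982): "Row-Column Exchangeability and a Generalized Model for Probability," in *Exchangeability in Probability and Statistics*. North-Holland.

Ishigami, Y. (2009): "A Simple Regularization of Graphs," arXiv:0904.4927.

Janson, S. (2013): *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. New York Journal of Mathematics Monographs, 4.

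Lehrer, E., and R. Smorodinsky (1996): "Compatible Measures and Merging," *Mathematics of Operations Research*, 21, 697–706.

Pęski, M. (2011): "Prior Symmetry, Similarity-Based Reasoning, and Endogenous Categorization," *Journal of Economic Theory*, 146, 111–140.

Verdú, S., and T. Weissman (2006): "Erasure Entropy," in *Proceedings of the IEEE International Symposium on Information Theory*.

## Appendix A. Proof of Theorem 1

Fix a symmetric $\omega$, an instance process and a horizon $t$. For a distribution $\mu$ over states, let $\mu(y_1,\dots,y_t)$ be the probability that $\mu$ gives to the observed outcomes. The expected logarithmic loss of $\mu$ is
$$L_t(\mu)=-E\log\mu(y_1,\dots,y_t).$$

**Lemma 1.** *For $\mu=\omega^k$ and for $\mu=\omega_C$, we have $\;t\,D_t(l_\mu)^2\le L_t(\mu)-L_t(\omega)$.*

**Lemma 2.** *$L_t(\omega)\ge th$.*

**Lemma 3.** *If $k\ge2^m$, then $L_t(\omega^k)\le th_m+r_t(k)$.*

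The three Lemmas give (4.1). Because $\omega_C\ge\alpha_k\omega^k$, we have $L_t(\omega_C)\le L_t(\omega^k)+\log(1/\alpha_k)$, so they also give (4.2).

Under the sufficient data condition, $r_t(k)/t\to0$ for each fixed $k$. Thus $\limsup_tD_t(l^k)^2\le h_m-h$ for all $k\ge2^m$. Choosing one such $k$ with $\alpha_k>0$ gives $\limsup_tD_t(l_C)^2\le h_m-h$. Letting $m\to\infty$ proves (4.3).

### A.1. Proof of Lemma 1

For $a\in[0,1]$ and $b\in(0,1)$, the bound $u(1-u)\le\frac14$ gives Pinsker's inequality:
$$a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_a^b\frac{u-a}{u(1-u)}\,du\ \ge\ 2(a-b)^2 .$$
Let $a_s=l_\omega(d_s,x_s)(1)$ and $b_s=l_\mu(d_s,x_s)(1)$. Here $0<b_s<1$, since $\mu$ gives positive probability to every finite string of outcomes. Factor both joint probabilities into one-period predictions, and condition the $s$-th term on $d_s$:
$$L_t(\mu)-L_t(\omega)=\sum_{s\le t}E\Big[a_s\log\frac{a_s}{b_s}+(1-a_s)\log\frac{1-a_s}{1-b_s}\Big]\ \ge\ \sum_{s\le t}E\big\|l_\mu(d_s,x_s)-l_\omega(d_s,x_s)\big\|^2 .$$
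By Jensen's inequality, the last sum is at least $t\,D_t(l_\mu)^2$. □

### A.2. Proof of Lemma 2

The instances $x_1,\dots,x_t$ lie in some square $S$ of side $t+1$. They are distinct, so $x_1,\dots,x_{s-1}\in S\setminus\{x_s\}$ for each $s\le t$. Hence
$$L_t(\omega)=\sum_{s\le t}H(y_s\mid y_1,\dots,y_{s-1})\ \ge\ th_t\ \ge\ th.\qquad\square$$

### A.3. Proof of Lemma 3

I first show that, for every theory $(c,\rho)$ with $k$ categories and every string of outcomes,
$$\omega^k(y_1,\dots,y_t)\ \ge\ k^{-n_t}(t+1)^{-k^2}\prod_{s\le t}\rho(c(x_s))(y_s).\tag{A.1}$$
With probability $k^{-n_t}$, the assignment drawn in the definition of $\omega^k$ agrees with $c$ on the $n_t$ observed rows and columns. Given this event, the probability of the string is a product of $k^2$ integrals, one for each pair of categories $\kappa$. Suppose that the observations with $c(x_s)=\kappa$ consist of $a$ ones and $b$ zeros, and let $p=\rho(\kappa)(1)$. The integral for $\kappa$ is
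$$\int_0^1u^a(1-u)^b\,du=\frac{1}{(a+b+1)\binom{a+b}{a}}\ \ge\ \frac{p^a(1-p)^b}{t+1},\tag{A.2}$$
because $\binom{a+b}{a}p^a(1-p)^b\le1$ and $a+b\le t$. Multiplying over $\kappa$ gives (A.1).

Since (A.1) holds for all theories at once, it can be applied to a theory that depends on $\theta$. Fix a set $R^1$ of $m$ rows and a set $R^2$ of $m$ columns, none of which occurs in $x_1,\dots,x_t$. (The DM does not observe them; they serve only in the analysis.) As in Table 1, let
$$Z=\theta|_{R^1\times R^2},\qquad c^1(i)=\big(\theta(i,j)\big)_{j\in R^2},\qquad c^2(j)=\big(\theta(i,j)\big)_{i\in R^1}.$$
Because $k\ge2^m$, a fixed numbering of the binary lists of length $m$ makes $c$ an assignment into $k$ categories.

The pair $(Z,c(x_s))$ lists exactly the outcomes in the square $(R^1\cup\{x_s^1\})\times(R^2\cup\{x_s^2\})$ at instances other than $x_s$. Therefore
$$H\big(y_s\mid Z,c(x_s)\big)=h_m .$$
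Exchanging row $x_s^1$ with $x_1^1$ and column $x_s^2$ with $x_1^2$ moves no reference row or column. By symmetry, the distribution of $(Z,c(x_s),y_s)$ is thus the same for all $s\le t$. Hence the prediction function
$$\rho_z(\kappa)(y)=\omega\big(y_s=y\mid Z=z,\ c(x_s)=\kappa\big)$$
does not depend on $s$. (Set it to $\frac12$ if the conditioning event has probability zero.)

In each state of the world, apply (A.1) to the theory $(c,\rho_Z)$. Taking logarithms and expectations,
$$L_t(\omega^k)\ \le\ r_t(k)-\sum_{s\le t}E\log\rho_Z(c(x_s))(y_s)\ =\ r_t(k)+\sum_{s\le t}H\big(y_s\mid Z,c(x_s)\big)\ =\ r_t(k)+th_m .\qquad\square$$
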